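\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\Size}[1]{\|#1\|}

\title{A simple linear-time algorithm for the orbit problem\\
over cyclic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orbit problem over cyclic groups asks whether some power of a given
permutation, acting on positions, turns one given string into another. Lin and
Zhou proved that a random access machine can decide this in time linear in the
size of the input, even when arithmetic is charged by the bit. Their proof of
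the bit bound factorises the moduli of a system of congruences and reconciles
the resulting prime powers by means of lookup tables. We give a shorter proof,
which uses no primes, no Euclidean algorithm and no Chinese Remainder Theorem.
It suffices to treat the cycles of the permutation from the shortest to the
longest: when a cycle of length $k$ is reached, the numbers being maintained
have only $O(k)$ bits. The same algorithm serves the unit-cost model and the
bit complexity model, and in both it returns all the exponents that work, as an
arithmetic progression.

\medskip\noindent
\textbf{Keywords} symmetry reductions $\cdot$ orbits $\cdot$ cyclic groups
$\cdot$ bit complexity
\end{abstract}

\section{Introduction}
\label{sec:intro}

A concurrent system built from identical processes has many configurations that
differ only in how the processes are numbered. Symmetry reduction
\cite{CEFJ96,ES96,ID96} lets a model checker skip a configuration when it has
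already explored an equivalent one. Recognising such pairs is the \emph{orbit
problem}: we are given generators of a group $G$ of permutations of
$\{1,\ldots,n\}$ and two strings $\vv,\ww$ of length $n$, and must decide
whether some element of $G$ rearranges $\vv$ into $\ww$.

For general groups this is at least as hard as graph isomorphism
\cite{CEFJ96}. We are concerned with a \emph{cyclic} group
$G=\langle g\rangle$. The order of $g$ need not be polynomial in $n$, so its
powers cannot be tried one by one. Polynomial-time algorithms follow from the
work of Luks on permutation groups \cite{Luks82}, and also from that of Kannan
and Lipton on rational matrices \cite{KL86}. Lin and Zhou \cite{LZ16} brought
the running time down to linear.

Their proof has three parts. First, string searching turns each cycle of $g$
into a congruence for the unknown exponent. Second, the congruences are merged
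by the extended Euclidean algorithm. This takes linear time if arithmetic has
unit cost, but the merged modulus becomes long, and the bound they obtain on
bit operations is cubic in the number of cycles. Third, for the bit complexity
model, they replace the merging by a separate solvability test. It factorises
the moduli with Strassen's algorithm, splits each congruence by the Chinese
Remainder Theorem, and searches for conflicts between powers of the same prime,
using two lookup tables and a case analysis.

\smallskip\noindent
\textbf{Contributions.} We prove the theorem of Lin and Zhou, in both cost
models, with one short loop in place of the second and third parts. The idea is
to \emph{sort the cycles by length}. When a cycle of length $k$ is reached, the
exponents that have survived so far form a progression $a+b\Z$ with
\[
  0\le a<b\le \operatorname{lcm}(1,\ldots,k)\le 4^k .
\]
Thus $a$ and $b$ have $O(k)$ bits, however many cycles came before. School
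arithmetic between them and a number of magnitude $O(k)$ costs $O(k\log k)$ bit
operations, which is the cost of reading the cycle. We can even afford to find
the next progression by trying the first $2k$ terms of the current one. As a
by-product we obtain the exponents themselves in linearly many bit operations,
whereas the solvability test of \cite{LZ16} answers only yes or no.

The other ingredients are known. Applying string searching to each cycle, and
describing the answer as a progression, come from \cite{LZ16}. Narrowing a
coset one orbit at a time is part of Luks's method \cite{Luks82}. Refining a
progression one modulus at a time is incremental Chinese remaindering
(cf.~\cite{Garner59} and \cite[Algorithm~1]{LZ16}), and doing so by trial is
the folklore method of sieving. The exponential bound on the least common
multiple goes back to Chebyshev; we include a short proof. Our contribution is
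the observation that sorting, together with this bound, makes the naive method
linear. The only result we import, apart from bucket sort, is linear-time
string searching, which \cite{LZ16} imports as well.

\smallskip\noindent
\textbf{Organisation.} Section~\ref{sec:prelim} fixes the notation and the cost
models. Section~\ref{sec:sieve} presents the algorithm, proves it correct, and
analyses it at unit cost. Section~\ref{sec:bit} counts its bit operations.
Section~\ref{sec:future} closes with a question.

\section{Preliminaries}
\label{sec:prelim}

\noindent
\textbf{General Notations:} We write $[n]=\{1,\ldots,n\}$,
$[0,k)=\{0,\ldots,k-1\}$ and $a+b\Z=\{a+tb:t\in\Z\}$. Logarithms are in base
$2$. A word $P$ \emph{occurs in} a word $Q$ \emph{at offset} $r$ if $Q=XPY$ for
some words $X,Y$ with $|X|=r$.

\smallskip\noindent
\textbf{Number Theory:} Let $L(k)=\operatorname{lcm}(1,\ldots,k)$. We need one
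classical estimate. The proof is a form of the binomial coefficient argument of
Chebyshev and Erd\H{o}s. (Hanson \cite{Hanson72} proved the sharper bound
$3^k$.)

\begin{lemma}
\label{lm:lcm}
For every $k\ge1$, we have $L(k)\le 4^k$.
\end{lemma}
\begin{proof}
We use induction, the case $k=1$ being clear. Let $k\ge2$ and
$h=\lceil k/2\rceil<k$. We claim that every $j\in[k]$ divides
$L(h)\binom{k}{h}$. This is clear if $j\le h$. If $j>h$, then $k-j<h$, so
Vandermonde's identity has no term with $i=0$:
\[
  L(h)\binom{k}{h}=\sum_{i=1}^{h}L(h)\binom{j}{i}\binom{k-j}{h-i}.
\]
The $i$th term is a multiple of $i\binom{j}{i}=j\binom{j-1}{i-1}$, which proves
the claim. Hence $L(k)\le L(h)\binom{k}{h}\le 4^h\,2^{k-1}\le 4^k$.
\end{proof}

\noindent
\textbf{Permutation Groups:} A permutation $g$ of $[n]$ acts on a string
$\vv=v_1\ldots v_n$ by moving the letter in position $j$ to position $g(j)$.
Thus
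\begin{equation}
\label{eq:action}
  g^r\vv=\ww
  \quad\Longleftrightarrow\quad
  v_j=w_{g^r(j)}\ \text{ for all } j\in[n].
\end{equation}
A cycle $c=(j_0,\ldots,j_{k-1})$ has \emph{length} $|c|=k$ and sends each
\emph{entry} $j_x$ to $j_{(x+1)\bmod k}$. We write $\vv[c]$ for the word
$v_{j_0}\ldots v_{j_{k-1}}$.

\smallskip\noindent
\textbf{Complexity Analysis:} As in \cite{LZ16}, the permutation $g$ is given
as a product $c_1\cdots c_m$ of disjoint cycles, and its \emph{size} $\Size{g}$
is the total number of binary digits in their entries. Fixed points may be
listed or omitted. The finite alphabet $\Gamma$ may vary with the input, each
letter being written with $\lambda\ge1$ bits. An instance $(g,\vv,\ww)$
therefore has size $\Size{g}+2n\lambda$.

Also as in \cite{LZ16}, we work on a random access machine (RAM) with two cost
models. The \emph{unit-cost model} charges $1$ for each operation. The
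\emph{bit complexity model} counts bit operations. We shall need only the
following \emph{elementary steps}: adding, subtracting, halving or comparing
integers, testing two letters for equality, and reading or writing an array
cell. The bit cost of such a step is linear in the length of its operands,
including the array index. Advancing to the next cell in a sequential scan has
constant cost.

\begin{proposition}[Knuth, Morris and Pratt \cite{KMP77}]
\label{prop:kmp}
Given nonempty words $P,Q$ with $|P|\le|Q|$, over any alphabet, all offsets at
which $P$ occurs in $Q$ can be found in $O(|Q|)$ elementary steps on letters
and on integers of magnitude $O(|Q|)$.
\end{proposition}

\section{Sieving the exponents, shortest cycle first}
\label{sec:sieve}

We prove the main theorem of \cite{LZ16} in the following form.

\begin{theorem}
\label{th:main}
Given a permutation $g$ of $[n]$ as a product of disjoint cycles, and strings
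$\vv,\ww\in\Gamma^n$, Algorithm~\ref{algo:main} decides whether $\vv$ and $\ww$
lie in the same $\langle g\rangle$-orbit. If they do, it returns integers
$a,b$, in binary, such that $\{r\in\Z: g^r\vv=\ww\}=a+b\Z$. On a RAM it runs in
time $O(n)$ in the unit-cost model and $O(\Size{g}+n\lambda)$ in the bit
complexity model. Both bounds are linear in the size of the input.
\end{theorem}

\begin{algorithm}[ht]
\caption{Sieving the exponents\label{algo:main}}
\begin{algorithmic}[1]
\REQUIRE A permutation $g=c_1\cdots c_m$ of $[n]$ and strings
  $\vv,\ww\in\Gamma^n$.
\ENSURE The set $\{r\in\Z:g^r\vv=\ww\}$, or NO if it is empty.
\STATE \textbf{if} $v_j\ne w_j$ for some $j$ that is in none of the cycles
  \textbf{then return} NO;
\STATE Sort the cycles so that $|c_1|\le\cdots\le|c_m|$; \ $a:=0$; \ $b:=1$;
\FOR{$i=1,\ldots,m$}
\STATE $k:=|c_i|$; \ $M:=\{r\in[0,k):\vv[c_i]\text{ occurs in }
  \ww[c_i]\ww[c_i]\text{ at offset }r\}$;
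\STATE $T:=\{t\in[0,2k):(a+tb)\bmod k\in M\}$;
\STATE \textbf{if} $T=\emptyset$ \textbf{then return} NO;
\STATE Let $t_0<t_1$ be the two least elements of $T$; \
  $(a,b):=(a+t_0b,\ (t_1-t_0)b)$;
\ENDFOR
\RETURN $a+b\Z$;
\end{algorithmic}
\end{algorithm}

This section proves everything except the bit bound. Say that $r\in\Z$
\emph{fits} a cycle $c=(j_0,\ldots,j_{k-1})$ of $g$ if $v_j=w_{g^r(j)}$ for
every entry $j$ of $c$. Since $g^r(j_x)=j_{(x+r)\bmod k}$, we have
\begin{equation}
\label{eq:fit}
  r\text{ fits }c
  \quad\Longleftrightarrow\quad
  \vv[c]\text{ occurs in }\ww[c]\ww[c]\text{ at offset }r\bmod k.
\end{equation}
With the cycles sorted, let $R_i$ be the set of integers that fit all of
$c_1,\ldots,c_i$; in particular, $R_0=\Z$. These sets are progressions with
small periods.

\begin{lemma}
\label{lm:period}
For each $i\in[m]$, either $R_i=\emptyset$, or $R_i=r+p\Z$ for some integers
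$r$ and $p$ with $1\le p\le4^{|c_i|}$.
\end{lemma}
\begin{proof}
Let $D$ be the set of entries of $c_1,\ldots,c_i$. Since $g$ permutes $D$, the
set
\[
  H=\{h\in\Z: w_{g^h(j)}=w_j\text{ for all }j\in D\}
\]
is a subgroup of $\Z$. Suppose that $r\in R_i$. Then $r+h\in R_i$ iff
$w_{g^h(g^r(j))}=w_{g^r(j)}$ for all $j\in D$, that is, iff $h\in H$. So
$R_i=r+H$. None of $c_1,\ldots,c_i$ is longer than $k=|c_i|$, so $g^{L(k)}$
fixes every point of $D$, and $L(k)\in H$. Hence $H=p\Z$ with
$1\le p\le L(k)\le4^k$, by Lemma~\ref{lm:lcm}.
\end{proof}

A progression is determined by its two least nonnegative elements, and these
are what the loop finds.

\begin{lemma}
\label{lm:invariant}
Suppose that iteration $i$ begins with $R_{i-1}=a+b\Z$ and $0\le a<b$. If
$R_i=\emptyset$, it returns NO. Otherwise it ends with $R_i=a+b\Z$ and
$0\le a<b\le4^{|c_i|}$.
\end{lemma}
\begin{proof}
By \eqref{eq:fit}, the set $R_i$ consists of the numbers $a+tb$, with $t\in\Z$,
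such that $(a+tb)\bmod k\in M$. This condition depends only on $t\bmod k$. So
$T$ is empty if $R_i$ is empty, and has at least two elements otherwise. In the
latter case, since $a+tb\ge0$ iff $t\ge0$, the two least nonnegative elements
of $R_i$ are $a+t_0b$ and $a+t_1b$. By Lemma~\ref{lm:period}, their difference
is the period $p\le4^{|c_i|}$ of $R_i$, and the smaller one is less than $p$.
Line~7 assigns this element to $a$ and the period to $b$.
\end{proof}

\noindent
\textbf{Summing up.} A position that is in none of the cycles is fixed by every
power of $g$, so a rejection in line~1 is correct. If line~1 does not reject,
then $\{r:g^r\vv=\ww\}=R_m$ by \eqref{eq:action}. As
$R_0\supseteq\cdots\supseteq R_m$, Lemma~\ref{lm:invariant} shows by induction
that the output is correct. At unit cost, line~1 takes time $O(n)$, and so does
line~2 by bucket sort. We compute $M$ by Proposition~\ref{prop:kmp} and store
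it as an array of $k$ bits, so that iteration $i$ takes time $O(|c_i|)$. The
total is $O(n)$.

\begin{example}
Let $g=(1,2,3,4)(5,6,7,8,9,10)$, $\vv=1000\,100100$ and $\ww=0001\,010010$. The
first cycle gives $M=\{3\}$ and $T=\{3,7\}$, so $R_1=3+4\Z$. The second gives
$M=\{1,4\}$. The numbers $3,7,11,15,19,\ldots$ leave remainders
$3,1,5,3,1,\ldots$ modulo $6$, so the first two survivors are $7$ and $19$.
Thus $g^r\vv=\ww$ exactly when $r\in7+12\Z$.
\end{example}

\section{Counting the bit operations}
\label{sec:bit}

The only long numbers in Algorithm~\ref{algo:main} are $a$ and $b$. We store
them as arrays of binary digits. Because the cycles are sorted, each iteration
has time to read them in full.

\begin{lemma}
\label{lm:cost}
Given $\vv[c_i]$ and $\ww[c_i]$, iteration $i$ can be carried out in $O(k)$
elementary steps on letters and on integers of magnitude $O(k)$, where
$k=|c_i|$.
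\end{lemma}
\begin{proof}
Line~4 is covered by Proposition~\ref{prop:kmp}. By Lemma~\ref{lm:invariant}
and the order of the cycles, we have $0\le a<b\le4^k$ both before and after the
iteration. So $2k+1$ digits suffice for each of $a$ and $b$.

For line~5, compute $a\bmod k$ and $b\bmod k$ by Horner's rule: for each digit,
double the remainder, add the digit, and subtract $k$ if necessary. Each of the
values $(a+tb)\bmod k$ is then obtained from the previous one by adding
$b\bmod k$ and subtracting $k$ if necessary.

For line~7, compute $a+t_0b$ in one pass from the least significant digit. At
each position, add to the carry the digit of $a$, and also $t_0$ if the digit
of $b$ is $1$; output the parity of this sum, and carry half of it, rounded
down. As $t_0<2k$, the carry never exceeds $2k$. The product $(t_1-t_0)b$ is
computed in the same way.
\end{proof}

\begin{proof}[Proof of the bit bound in Theorem~\ref{th:main}]
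For line~1, copy $\vv$, overwrite its $j$th letter by $w_j$ for each entry $j$
of each cycle, and compare the result with $\ww$ in a sequential scan. This,
and fetching all the words $\vv[c_i]$ and $\ww[c_i]$, costs
$O(\Size{g}+n\lambda)$.

Let $N=\sum_i|c_i|\le n$; we may assume that $N\ge1$. By Lemma~\ref{lm:cost},
the bucket sort and the loop together take $O(N)$ elementary steps on letters
and on integers of magnitude $O(N)$. Their bit cost is therefore
$O(N\log(2N)+N\lambda)$. Finally, the $N$ entries of the cycles are distinct
positive integers, so at least half of them are at least $N/2$. Hence
$\Size{g}\ge\frac N2\log\frac N2$. Together with $\Size{g}\ge N$, this gives
$N\log(2N)\le4\Size{g}$, and the total cost is $O(\Size{g}+n\lambda)$.
\end{proof}

\begin{remark}
On the way to their theorem, Lin and Zhou show that the solvability of a system
$\bigwedge_i x\equiv a_i\pmod{b_i}$, written in unary, can be decided in
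linearly many bit operations \cite[Theorem~3]{LZ16}. We have not needed this,
but it too has a short proof. By the general Chinese Remainder Theorem
\cite{Ore52}, the system is solvable iff $a_i\equiv a_j\pmod d$ for all $i,j$
and every common divisor $d$ of $b_i$ and $b_j$. Convert the input to binary
and set up an empty table with $\max_i b_i$ cells. For each $i$ and each
positive divisor $d$ of $b_i$, write $a_i\bmod d$ into cell $d$. The system is
solvable iff no cell receives two different values. If the divisors are found
by trial division up to $\sqrt{b_i}$, the $i$th congruence costs
$O(\sqrt{b_i}\,\log^2(a_i+b_i+1))=O(a_i+b_i)$ bit operations.
\end{remark}

\section{Future work}
\label{sec:future}

Computing the lexicographically least string of an orbit is NP-hard already for
a single permutation \cite{ST25}, so Theorem~\ref{th:main} is unlikely to
extend to that task. Lin and Zhou ask instead for further classes of groups
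whose orbit problem can be solved in linear time. A natural case to try next is
that of two commuting generators. There the surviving pairs of exponents, if
any, form a coset of a subgroup of $\Z^2$. Can this coset be maintained in
linear time, treating the smallest orbits of positions first?

\begin{thebibliography}{99}

\bibitem{CEFJ96}
Clarke, E.M., Enders, R., Filkorn, T., Jha, S.: Exploiting symmetry in temporal
logic model checking. Formal Methods in System Design \textbf{9}, 77--104
(1996)

\bibitem{ES96}
Emerson, E.A., Sistla, A.P.: Symmetry and model checking. Formal Methods in
System Design \textbf{9}, 105--131 (1996)

\bibitem{Garner59}
Garner, H.L.: The residue number system. IRE Transactions on Electronic
Computers \textbf{EC-8}, 140--147 (1959)

\bibitem{Hanson72}
Hanson, D.: On the product of the primes. Canadian Mathematical Bulletin
\textbf{15}, 33--37 (1972)

\bibitem{ID96}
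Ip, C.N., Dill, D.L.: Better verification through symmetry. Formal Methods in
System Design \textbf{9}, 41--75 (1996)

\bibitem{KL86}
Kannan, R., Lipton, R.J.: Polynomial-time algorithm for the orbit problem.
Journal of the ACM \textbf{33}, 808--821 (1986)

\bibitem{KMP77}
Knuth, D.E., Morris, J.H., Pratt, V.R.: Fast pattern matching in strings. SIAM
Journal on Computing \textbf{6}, 323--350 (1977)

\bibitem{LZ16}
Lin, A.W., Zhou, S.: A linear-time algorithm for the orbit problem over cyclic
groups. Acta Informatica \textbf{53}, 493--508 (2016). arXiv:1411.3164

\bibitem{Luks82}
Luks, E.M.: Isomorphism of graphs of bounded valence can be tested in
polynomial time. Journal of Computer and System Sciences \textbf{25}, 42--65
(1982)

\bibitem{Ore52}
Ore, O.: The general Chinese remainder theorem. American Mathematical Monthly
\textbf{59}, 365--370 (1952)

\bibitem{ST25}
Scheder, D., Tantow, J.: PLS-completeness of string permutations.
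arXiv:2505.02622 (2025)

\end{thebibliography}

\end{document}
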